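# Asymptotically Optimal Control Barrier Functions for a Class of Input-Constrained Systems with Dual Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For systems with dual relative degree $(r,q)$, such as unicycles and quadrotors, a control barrier function (CBF) for an integrator chain is known to extend to the full dynamics when inputs are unlimited and a sufficiently fast tracking Lyapunov function is given. We replace the tracking function by a transversality condition, bound the thrust by $U_1$ and the steering input by $U_2$, and determine how much safety margin must be given up. We treat systems in cascade form with reversible thrust and a compact desired safe set. Suppose there is one thrust input and the drift points outward at some boundary state where thrust is ineffective. Then the least margin lost by a CBF is asymptotic to an explicit constant times $(U_1U_2)^{-1/q}$ as $U_1\to\infty$ and $U_2/U_1^{2q-1}\to\infty$. Our *sweeping CBFs* approach this constant, and no locally Lipschitz feedback improves it. It exceeds the constant for the viability kernel by exactly $(1-2^{-q})^{-1/q}$. Under an additional curvature condition, the optimal loss has order $(U_1U_2)^{-1/q}+U_2^{-2/(2q-1)}$ for all large bounds.

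## I. Introduction

Control barrier functions [2] reduce a safety requirement to one affine constraint on the input. Finding a valid CBF is the hard step, and a common remedy is to design one for a simple model and then correct it. Backstepping [3] and reduced-order methods [4] make this correction by subtracting a Lyapunov function for a tracking error.

Bahati, Cosner, Cohen, Bena and Ames [1] brought this approach to systems with *dual relative degree*, in which a thrust input acts on the outputs and a steering input reorients the thrust. Their main theorem assumes a tracking control Lyapunov function (CLF), a gain condition and unconstrained inputs. Later work handles disturbances, given a smooth desired-attitude map [5], and develops general rules for transferring certificates [6], [7]. Tracking certificates have been constructed for quadrotors [8] and, when the virtual force is nonzero and lies in the domain of a shape map, for quadrotor-like mechanical systems [9].

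Input bounds are usually handled by predicting a backup or evading maneuver [10]–[12], and a recent quadrotor barrier accounts for limited body rates [13]. Continuous safe feedback is also known to face topological obstructions [14]. To our knowledge, none of these works determines how much of the desired safe set *must* be lost by a system with dual relative degree, or gives a CBF that loses no more.

Our starting point is that safety does not require the thrust to align with a desired direction. Large reversible thrust overcomes the drift except in a thin layer of orientations, where the thrust is almost tangent to the barrier. It is enough to sweep through this layer and to reserve the margin spent in crossing it.

We make three contributions, for cascade systems with reversible thrust, a compact desired safe set and a transversality condition.

1. We construct a smooth CBF under sufficiently large input bounds, with no tracking CLF, desired attitude or gain condition (Theorem 1).
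2. For one thrust input and an outward drift, we find the exact asymptotic conservatism of CBFs, of Lipschitz feedback and of the viability kernel when $U_1$ and $U_2/U_1^{2q-1}$ are large. Our construction is asymptotically optimal among CBFs, and two copies of it match the kernel (Theorem 2).
3. Under a further curvature condition, we find the optimal order for all large bounds, including unlimited thrust (Theorem 3).

## II. Technical Background

### A. Control Barrier Functions

All data are smooth, $\|\cdot\|$ is the Euclidean or induced norm, and $t_+=\max\{t,0\}$. Consider $\dot x=f(x)+g(x)u$ with *admissible* inputs $u$ in a closed convex set $\mathcal U$. A set is *safe* under a feedback if solutions that start in it exist and remain in it for all $t\ge0$.

**Definition 1** (CBF [2]). A smooth function $h$ is a *CBF with rate* $\gamma>0$ if, on its safe set $\mathcal C=\{h\ge0\}$,
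$$\sup_{u\in\mathcal U}\,[L_fh(x)+L_gh(x)u]>-\gamma h(x).\tag{1}$$

Strictness makes zero a regular value of $h$. If $\mathcal C$ is compact, Nagumo's theorem therefore shows that every locally Lipschitz feedback with $\dot h\ge-\gamma h$ on $\mathcal C$ renders $\mathcal C$ safe. A partition of unity provides a smooth admissible feedback of this kind.

The *viability kernel* of a set consists of the states from which some admissible, measurable, locally bounded input keeps the solution in that set forever [15].

### B. Outputs and Dual Relative Degree

Split the input as $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, with $g=[g_1\ g_2]$. For an output $y\in\mathbb R^p$ with dual relative degree $(r,q)$, the coordinates $\vec y=(y,L_fy,\dots,L_f^{r-1}y)$ obey
$$\tfrac{d}{dt}\vec y=A\vec y+B\,(L_f^ry+Gu_1),\qquad G=L_{g_1}L_f^{r-1}y,\tag{2}$$
where $(A,B)$ is a chain of integrators. The steering input $u_2$ appears after $q$ differentiations of $G$.

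Let $h_0(\vec y)$ be a CBF with rate $\gamma$ for the unconstrained chain. Theorem 1 of [1] takes a virtual controller $\hat k$ that is input-to-state safe with parameter $\varepsilon$. It also takes a CLF $V$ that decays at rate $\lambda$ and dominates $\beta$ times the squared error in realizing $\hat k$ by least squares. It concludes that $h_0-V/\mu$ is a CBF if $\lambda\ge\gamma+\varepsilon\mu/(4\beta)$. We also subtract a nonnegative function from $h_0$ and keep the rate $\gamma$, but we need neither $\hat k$ nor $V$.

## III. Main Theoretical Contribution

### A. Systems with a Sweeping Field

Let $x=(\xi,\omega)$. Here $\xi$ lies on a manifold and contains the output coordinates and the orientation, and $\omega=(\omega_1,\dots,\omega_{q-1})$ collects the steering rates $\omega_j\in\mathbb R^{m_2}$. With $\omega_q:=u_2$, consider the cascade
$$\begin{aligned}\dot\xi&=f_0(\xi)+g_1(\xi)u_1+X(\xi)\omega_1,\\ \dot\omega_j&=\omega_{j+1}+\varphi_j(x),\qquad 1\le j\le q-1,\end{aligned}\tag{3}$$
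with $\mathcal U=\{\|u_1\|\le U_1,\ \|u_2\|\le U_2\}$. We assume that $\vec y$ depends only on $\xi$ and obeys (2), so that $L_X\vec y=0$. We also assume, for some continuous function $\kappa$, that
$$\|\varphi_j(x)\|\le \kappa(\xi)\Big(1+\sum_{i\le j}\|\omega_i\|^{(j+1)/i}\Big).\tag{4}$$
Every system with dual relative degree $(r,1)$ has this form, with $X=g_2$. For $q=2$, condition (4) allows gyroscopic terms.

Regard $h_0$ as a function of $\xi$. **Throughout, $K=\{\xi:h_0\ge0\}$ is nonempty and compact.** The desired safe set is $\mathcal C_y=\{x:\xi\in K\}$. Define the thrust authority $\sigma$ and the drift deficit $a$ by
$$\sigma=(L_{g_1}h_0)^\top,\qquad a=-L_{f_0}h_0-\gamma h_0,$$
so that
$$\dot h_0+\gamma h_0=-a+\sigma^\top u_1.\tag{5}$$
Even with unlimited thrust, $h_0$ violates (1) on
$$Z=\{\xi\in K:\sigma=0,\ a\ge0\}.$$
Write $Z_0=Z\cap\{h_0=0\}$.

**Definition 2** (Sweeping field). A smooth map $n(\xi)\in\mathbb R^{m_2}$ with $\|n\|\le1$ is a *sweeping field* if $d:=(L_X\sigma)n$ does not vanish on $Z$. We then set
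$$\Lambda(n)=\max_{Z_0}\frac{a^{q+1}}{\|d\|},\qquad \Lambda_*=\max_{Z_0}\frac{a^{q+1}}{\|L_X\sigma\|},\tag{6}$$
where a maximum over the empty set is zero.

With one thrust input, a rank condition on the dynamics supplies a sweeping field for every $h_0$.

**Lemma 1.** *Let $m_1=1$. If $[\,G\ \ L_XG\,]$ has rank $p$ on $K$, then $L_X\sigma\ne0$ on $Z$. Whenever $L_X\sigma\neq0$ on $Z$, there is a sweeping field with $\Lambda(n)=\Lambda_*$.*

*Proof.* Let $b=(\partial h_0/\partial\vec y)B$. Then $\sigma=bG$ and $L_X\sigma=b\,L_XG$. If both vanish at a point of $K$, the rank condition gives $b=0$. The CBF condition for the chain then gives $a<0$, so the point is not in $Z$. For the second claim, multiply $(L_X\sigma)^\top/\|L_X\sigma\|$ by a cutoff equal to one on $Z$ and supported in $\{L_X\sigma\ne0\}$. ∎

To measure conservatism, fix any rate bound $\Omega\ge0$.

**Definition 3** (Gap). The *gap* of $\mathcal S\subset\mathcal C_y$ is
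$$\operatorname{gap}(\mathcal S)=\inf\big\{\delta\ge0:\ \{h_0\ge\delta,\ \|\omega\|\le\Omega\}\subset\mathcal S\big\}.$$
Let $\Delta_{\rm viab}$ be the gap of the viability kernel of $\mathcal C_y$. Let $\Delta_{\rm fb}$ be the infimal gap of subsets of $\mathcal C_y$ that are safe under an admissible locally Lipschitz feedback. Let $\Delta_{\rm cbf}$ be the infimal gap of compact CBF safe sets in $\mathcal C_y$.

Thus the gap is the margin in $h_0$ that suffices at *every* orientation, and $\Delta_{\rm viab}\le\Delta_{\rm fb}\le\Delta_{\rm cbf}$. The constants in our results are
$$c_q=\frac{q}{q+1}(q!)^{1/q},\qquad \bar c_q=(1-2^{-q})^{-1/q}\,c_q.$$
They arise from two elementary identities, valid for $\alpha\ge0$ and $\kappa>0$:
$$\max_{T\ge0}\Big[\alpha T-\frac{\kappa T^{q+1}}{(q+1)!}\Big]=c_q\Big(\frac{\alpha^{q+1}}{\kappa}\Big)^{1/q},\tag{7}$$
$$\int_0^{T/2}\frac{(t+T/2)^q-t^q}{q!}\,dt=\int_0^T\frac{|t^q-(T/2)^q|}{q!}\,dt=\frac{(1-2^{-q})T^{q+1}}{(q+1)!}.\tag{8}$$

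### B. CBF Synthesis by Sweeping

The layer in which thrust is ineffective has width of order $\eta$ and is crossed in a time of order $\tau$, where
$$\eta=1/U_1,\qquad\tau=(U_1U_2)^{-1/q}.$$
We study the limit
$$U_1\to\infty,\qquad U_2/U_1^{2q-1}\to\infty,\tag{9}$$
which is equivalent to $\eta\to0$ and $\tau/\eta^2\to0$. The symbol $o(1)$ refers to this limit, with all design parameters fixed.

Put $s=\sigma/\eta$, $v=\eta u_1$ and $w_j=\tau^j\omega_j/\eta$. The input bounds become $\|v\|\le1$ and $\|w_q\|\le1$. Let a prime denote $\tau\,d/dt$. Then
$$\xi'=o(1),\qquad s'=(L_X\sigma)w_1+o(1),\qquad w_j'=w_{j+1}+o(1),\tag{10}$$
uniformly over admissible inputs and over $(\xi,w)$ in compact sets. Indeed, $\xi'=\tau f_0+(\tau/\eta)g_1v+\eta Xw_1$. The remainder in $s'$ is $(\tau/\eta)L_{f_0}\sigma+(\tau/\eta^2)(L_{g_1}\sigma)v$. By (4), the remainder in $w_j'$ is
$$O\Big(\tau^{j+1}/\eta+\sum_{i\le j}\eta^{(j+1)/i-1}\Big).\tag{11}$$

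The construction has three parts. None of their parameters depends on $U_1$ or $U_2$.

*1) Steering law.* Multiply the sweeping field by $\rho\in(0,1)$, so that $\|n\|\le\rho$. This divides $\Lambda(n)$ by $\rho$, which we take close to one.

For $q\ge2$ and a gain $\nu>0$, define $e=(e_1,\dots,e_{q-1})$ by
$$e_1=\nu^{q-1}w_1-n(\xi),\qquad e_j=\nu^{q-j}w_j\quad(j\ge2),$$
and let
$$\Gamma e=-\sum_{j=1}^{q-1}\binom{q-1}{j-1}e_j,\qquad Fe=(e_2,\dots,e_{q-1},\Gamma e).$$
All eigenvalues of $F$ equal $-1$. By (10), the feedback $w_q=\Gamma e$ gives $e'=\nu Fe+o(1)$. At zero rates, $e$ equals $e^n:=(-n,0,\dots,0)$. The next lemma, proved in the appendix, lets this feedback use almost the whole steering bound.

**Lemma 2.** *For $q\ge2$ and $\rho\in(0,1)$, there is a positive definite homogeneous polynomial $Q$ such that:*

1. *$\nabla Q(e)\cdot Fe\le-Q(e)$;*
2. *$Q(e^n)\le1/2$ whenever $\|n\|\le\rho$;*
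3. *$\|\Gamma e\|\le1$ whenever $Q(e)\le2$.*

For $q=1$ there is no variable $e$. We then set $Q=0$ and use the feedback $w_1=n$.

*2) Loss rate.* By compactness, for small $\varepsilon\in(0,1)$ we have $d\ne0$ on $\{\xi\in K:\|\sigma\|\le\varepsilon,\ a\ge-2\varepsilon\}$. Treating $s$ as an independent variable, let
$$\ell_0(\xi,s)=a+2\varepsilon-\sqrt{\|s\|^2+\varepsilon^2/4}.$$
This function is positive on the compact set $\{\xi\in K,\ \|\sigma\|\le\varepsilon,\ \|s\|\le a+\varepsilon\}$. Multiply it by a cutoff that equals one on that set and has compact support in $\{d\neq0,\ \ell_0>0\}$. The resulting smooth function $\ell$ satisfies
$$0\le\ell\le(a+2\varepsilon-\|s\|)_+,\tag{12}$$
$$\ell\ge a+\varepsilon-\|s\|\quad\text{if }\xi\in K\text{ and }\|\sigma(\xi)\|\le\varepsilon.\tag{13}$$

*3) Predicted loss.* Freeze $\xi$ and drop the remainders in (10). The steering law then produces
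$$\hat w(t)=\nu^{1-q}\big(n+[\exp(\nu Ft)e]_1\big),\qquad \hat s(t)=s+L_X\sigma\int_0^t\hat w,$$
with $\hat w=n$ if $q=1$. Define
$$\Phi(\xi,s,e)=\int_0^\infty\ell(\xi,\hat s(t))\,dt.\tag{14}$$

On the support of $\ell$, $\|d\|$ is bounded away from zero, and $\hat s(t)=s+\nu^{1-q}t\,d+O(\|e\|)$ uniformly in $t\ge0$. The integrand therefore vanishes for large $t$, locally uniformly in $(\xi,s,e)$, so $\Phi$ is smooth. For bounded $e$, the integrand is supported in a time interval whose length is bounded independently of $s$. Hence $\Phi$ is bounded on
$$\mathcal W=K\times\mathbb R^{m_1}\times\{Q\le2\}.$$
Differentiating (14) along the frozen flow gives
$$\partial_s\Phi\,(L_X\sigma)\hat w(0)+\nu\,\partial_e\Phi\,Fe=-\ell(\xi,s).\tag{15}$$

Let $\zeta$ be a cutoff equal to one on the unit ball and zero outside the ball of radius two. Put $\Psi=\zeta(s/S)\Phi$. Choose $S$ so large that $\zeta(s/S)\ell=\ell$ and
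$$S^{-1}\|\nabla\zeta\|_\infty\,\Phi\,\|(L_X\sigma)\hat w(0)\|\le\varepsilon/4\quad\text{on }\mathcal W.\tag{16}$$
Finally, let $P$ be smooth, convex and nondecreasing, with $P=0$ on $(-\infty,1]$ and $P(2)>\max_Kh_0$.

**Definition 4** (Sweeping CBF). The *sweeping CBF* associated with $h_0$ and $n$ is
$$h(x)=h_0(\xi)-\tau\,\Psi(\xi,s,e)-P(Q(e)),\tag{17}$$
evaluated at $s=U_1\sigma(\xi)$. Its associated controller is
$$u_1=\frac{U_1s}{\sqrt{\|s\|^2+\varepsilon^2/16}},\qquad u_2=\begin{cases}U_2\,n,&q=1,\\U_2\,\Gamma e,&q\ge2.\end{cases}\tag{18}$$

The second term in (17) reserves the margin needed to cross the layer. The third keeps the rates bounded.

**Theorem 1.** *Consider (3)–(4) with $K$ compact, and let $n$ be a sweeping field. For every $\varepsilon_0>0$ there are design parameters and a number $U_0$ such that the following hold whenever $U_1\ge U_0$ and $U_2\ge U_0U_1^{2q-1}$.*

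*(a) The function (17) is a CBF with rate $\gamma$ for the input set $\mathcal U$. Its safe set $\mathcal C$ is compact and lies in $\mathcal C_y$. On $\mathcal C$, the smooth controller (18) is admissible and gives $\dot h>-\gamma h$.*

*(b) The safe set satisfies*
$$\operatorname{gap}(\mathcal C)\le\big(\bar c_q\Lambda(n)^{1/q}+\varepsilon_0\big)(U_1U_2)^{-1/q}.$$

*(c) Parts (a) and (b) also hold for the safe set $\mathcal C^-$ built from $-n$, and*
$$\operatorname{gap}(\mathcal C\cup\mathcal C^-)\le\big(c_q\Lambda(n)^{1/q}+\varepsilon_0\big)(U_1U_2)^{-1/q}.$$

*Proof.* **Step 1: the barrier inequality.** Both corrections in (17) are nonnegative, so $h\ge0$ implies $\xi\in K$ and $Q<2$. Hence $\mathcal C$ is compact and lies in $\mathcal C_y$. By Lemma 2, the controller (18) is admissible there. The scaled rates are bounded on $\mathcal C$ independently of $U_1$ and $U_2$, so (10) applies.

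Under (18) we have $s^\top v\ge\|s\|-\varepsilon/4$, and (5) gives
$$\dot h_0+\gamma h_0\ge-a+\|s\|-\varepsilon/4.\tag{19}$$
The fixed function $\Psi$ vanishes for $\|s\|\ge2S$, so its derivatives are bounded on $\mathcal W$. From (10), (15) and (16),
$$\tfrac{d}{dt}(\tau\Psi)+\gamma\tau\Psi=\Psi'+o(1)\le-\ell+\varepsilon/4+o(1).\tag{20}$$

The last term of (17) and its derivative vanish where $Q\le1$. Where $1\le Q\le2$, Lemma 2 gives $Q'\le-\nu+o(1)\le-\nu/2$. Convexity gives $P(Q)\le P_Q$ there, where $P_Q=dP/dQ$. For small $\tau$, therefore,
$$\tfrac{d}{dt}P(Q)+\gamma P(Q)\le P_Q\Big(\gamma-\frac{\nu}{2\tau}\Big)\le0.\tag{21}$$
Subtracting (20) and (21) from (19) yields
$$\dot h+\gamma h\ge\|s\|-a+\ell-\varepsilon/2-o(1).$$
If $\|\sigma\|\le\varepsilon$, the right side is at least $\varepsilon/2-o(1)$ by (13). Otherwise $\|s\|>\varepsilon/\eta\to\infty$, while $a$ is bounded on $K$. This proves (a) for any fixed $\nu$.

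**Step 2: the cost of a crossing from rest.** Define
$$Z_0^\varepsilon=\{h_0=0,\ \sigma=0,\ a\ge-2\varepsilon\},\qquad \Lambda^\varepsilon=(1+\varepsilon)\max_{Z_0^\varepsilon}\frac{(a+2\varepsilon)^{q+1}}{\|d\|}.$$
These compact sets decrease to $Z_0$, so $\Lambda^\varepsilon\to\Lambda(n)$ as $\varepsilon\to0$. Choose $T_0$ with $\|d\|T_0^q/q!>4(a+2\varepsilon)$ on $Z_0^\varepsilon$. Then choose $\nu$ with $\exp(\nu T_0)\le1+\varepsilon$.

We claim that, whenever $h_0(\xi)=0$ and $\sigma(\xi)=0$,
$$\Phi(\xi,s,e^n)\le\begin{cases}\bar c_q(\Lambda^\varepsilon)^{1/q}&\text{for all }s,\\ c_q(\Lambda^\varepsilon)^{1/q}&\text{if }s^\top d\ge0.\end{cases}\tag{22}$$
If $\xi\notin Z_0^\varepsilon$, then $\Phi=0$ by (12). Otherwise put $\alpha=a+2\varepsilon$. From rest we have $\hat s(t)=s+\psi(t)d$. Here $\psi(t)=t$ for $q=1$, while for $q\ge2$ formula (28) in the appendix gives
$$\psi(0)=0,\qquad\frac{d\psi}{dt}=\int_0^t\frac{z^{q-2}\exp(-\nu z)}{(q-2)!}\,dz.$$
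In both cases $\psi$ is increasing and convex, and
$$\frac{d\psi}{dt}\ge\frac{t^{q-1}}{(1+\varepsilon)(q-1)!}\ \text{ on }[0,T_0],\qquad \|d\|\psi(T_0)>2\alpha.\tag{23}$$

The times at which $\|\hat s\|<\alpha$, if there are any, form an interval with endpoints $t_1$ and $t_1+T$. Increments of a convex function increase under translation. Hence
$$\|d\|\psi(T)\le\|d\|\big(\psi(t_1+T)-\psi(t_1)\big)\le2\alpha,$$
and so $T<T_0$. Pair each time in the first half of the interval with the time $T/2$ later. The triangle inequality, convexity, (23) and (8) give
$$\int_{t_1}^{t_1+T}\|\hat s\|\ \ge\ \|d\|\int_0^{T/2}\big[\psi(t+T/2)-\psi(t)\big]dt\ \ge\ \frac{\|d\|(1-2^{-q})T^{q+1}}{(1+\varepsilon)(q+1)!}.$$
By (12), $\Phi$ is at most $\alpha T$ minus this quantity. Now (7) gives the first bound in (22).

If $s^\top d\ge0$, then $\|\hat s\|\ge\|d\|\psi$. By (12) and (23),
$$\Phi\le\int_0^{T_0}\Big(\alpha-\frac{\|d\|t^q}{(1+\varepsilon)q!}\Big)_+dt,$$
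and (7) gives the second bound.

**Step 3: the gap.** Let $x\in\mathcal C_y\setminus\mathcal C$ have $\|\omega\|\le\Omega$. Since $\tau/\eta\to0$, we have $e=e^n+o(1)$. Lemma 2 then gives $P(Q)=0$, so
$$0\le h_0(\xi)<\tau\Psi(\xi,s,e).\tag{24}$$
It follows that $h_0=O(\tau)$ and $\|\sigma\|\le2S\eta$. By compactness, $\xi$ is within $o(1)$ of a point $\bar\xi$ at which $h_0$ and $\sigma$ vanish. If there is no such point, then eventually there is no such $x$.

Since $\Psi$ is uniformly continuous on $\mathcal W$ and $\Psi\le\Phi$, inequality (24) gives
$$h_0(\xi)/\tau\le\Phi(\bar\xi,s,e^{n(\bar\xi)})+o(1),$$
uniformly in $x$. The first bound in (22) proves (b), once $\rho$ is close to one and $\varepsilon$ is small.

The same arguments apply to $-n$. If $x$ lies in neither safe set, the last inequality holds for both fields with the same $\bar\xi$ and $s$. For one of them $s^\top d(\bar\xi)\ge0$, and the second bound in (22) proves (c). ∎

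**Remark 1.** Subtracting a correction from $h_0$ follows [1], [3], [4]. Reserving the loss predicted along a maneuver follows [10]–[12], and the steering law is a low-gain design [16]. The particular choice here is a maneuver that crosses $\{\sigma=0\}$. It tracks a rate, so it needs no desired attitude and has no antipodal singularity.

The hypotheses of Theorem 1 and those of [1, Thm. 1] are not nested. We remove the tracking CLF and the gain condition, but we require the cascade form, a sweeping field and compactness. We also establish (1) on $\mathcal C$, and hence near it, whereas [1] states it on the whole state space for unconstrained inputs.

### C. Optimality

We now show that neither constant in Theorem 1 can be lowered when there is one thrust input. The condition $\Lambda_*>0$ says that the drift points strictly outward at some boundary point where $\sigma=0$.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that $\Lambda_*>0$. In the limit (9):*

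*(a) For every $m_1$, $\ \liminf\,(U_1U_2)^{1/q}\Delta_{\rm viab}\ge c_q\Lambda_*^{1/q}$.*

*(b) For $m_1=1$,*
$$\Delta_{\rm viab}\sim c_q\Big(\frac{\Lambda_*}{U_1U_2}\Big)^{1/q},\qquad \Delta_{\rm fb}\sim\Delta_{\rm cbf}\sim\bar c_q\Big(\frac{\Lambda_*}{U_1U_2}\Big)^{1/q}.$$
*In particular, $\Delta_{\rm cbf}/\Delta_{\rm viab}\to(1-2^{-q})^{-1/q}$.*

*Proof.* The upper bounds in (b) follow from Lemma 1 and Theorem 1, since $\mathcal C\cup\mathcal C^-$ lies in the viability kernel.

For the lower bounds, let $\xi_*\in Z_0$ attain $\Lambda_*$. Put $a_*=a(\xi_*)>0$ and $d_*=\|L_X\sigma(\xi_*)\|$. Choose a unit vector $n_*$ with $\|L_X\sigma(\xi_*)n_*\|=d_*$. Fix $\Delta>0$, $T>0$ and $\lambda_0>T^q/q!$.

Since $L_{f_0}h_0(\xi_*)=-a_*$, there is a point within $O(\tau)$ of $\xi_*$ at which $h_0=\Delta\tau$. From that point, follow the vector field $Xn_*$ for time $\lambda\eta$, where $|\lambda|\le\lambda_0$. Call the endpoint $\xi_\lambda$. Because $L_Xh_0=0$,
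$$h_0(\xi_\lambda)=\Delta\tau,\qquad \sigma(\xi_\lambda)/\eta=\lambda\,L_X\sigma(\xi_*)n_*+o(1).$$

Apply any admissible input from $(\xi_\lambda,0)$, and measure time $t\in[0,T]$ in units of $\tau$. While $(\xi,w)$ stays in a fixed compact set, integration of (10) gives
$$\xi(t)=\xi_*+o(1),\qquad\|w_j(t)\|\le\frac{t^{q-j}}{(q-j)!}+o(1).$$
Take that set to contain these limiting bounds in its interior. The solution then cannot leave it, so the estimates hold on all of $[0,T]$. By (10) and (5), uniformly in $\lambda$ and in the input,
$$\|s(t)-s(\bar t)\|\le d_*\frac{|t^q-\bar t^{\,q}|}{q!}+o(1),\tag{25}$$
$$\frac{h_0(\xi(T))}{\tau}\le\Delta-a_*T+\int_0^T\|s\|+o(1).\tag{26}$$

**Case 1: arbitrary inputs.** Suppose $\Delta_{\rm viab}<\Delta\tau$ along a sequence satisfying (9). For $\lambda=0$, some input keeps the left side of (26) nonnegative. Since $s(0)=o(1)$, inserting (25) with $\bar t=0$ and passing to the limit gives
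$$\Delta\ge a_*T-d_*\frac{T^{q+1}}{(q+1)!}.$$
Maximizing over $T$ with (7) proves (a).

**Case 2: feedback.** Let $m_1=1$, and suppose $\Delta_{\rm fb}<\Delta\tau$ along such a sequence. For each pair of bounds, one locally Lipschitz feedback then keeps all the states $(\xi_\lambda,0)$ in $\mathcal C_y$.

Under this feedback, $s(T/2)$ is continuous in $\lambda$. By (25) and the choice of $\lambda_0$, it has opposite signs at $\lambda=\pm\lambda_0$. Thus $s(T/2)=0$ for some $\lambda$. For that solution, (25) with $\bar t=T/2$, together with (26) and (8), gives in the limit
$$\Delta\ge a_*T-d_*\frac{(1-2^{-q})T^{q+1}}{(q+1)!}.$$
Maximizing over $T$ yields $\Delta\ge\bar c_q\Lambda_*^{1/q}$. ∎

**Remark 2.** Case 2 uses only continuous dependence on the initial state. Time-varying or dynamic controllers with that property therefore obey the same bound. Case 1 does not use a sweeping field, and with $d_*=0$ it gives $(U_1U_2)^{1/q}\Delta_{\rm viab}\to\infty$. So the rate in Theorem 1 requires $L_X\sigma\ne0$ at every point of $Z_0$ with $a>0$.

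Thrust can be traded for steering only up to a point. If the barrier is concave along the thrust direction, thrusting itself drives $\sigma$ back toward zero.

**Theorem 3.** *Under the hypotheses of Theorem 1, let $m_1=1$. Suppose some $\xi_*\in Z_0$ has $a(\xi_*)>0$ and $L_{g_1}^2h_0(\xi_*)<0$. Then there are constants $C,U_0>0$ such that, for all $U_1\in[U_0,\infty]$ and $U_2\in[U_0,\infty)$,*
$$C^{-1}E\le\Delta_{\rm viab}\le\Delta_{\rm cbf}\le CE,\qquad E=(U_1U_2)^{-1/q}+U_2^{-2/(2q-1)}.$$
*A sweeping CBF achieves the upper bound.*

*Proof.* By Theorems 1 and 2, there is $M\ge1$ such that both gaps are comparable to $(U_1U_2)^{-1/q}$ for
$$M\le U_1\le\bar U:=(U_2/M)^{1/(2q-1)}.$$
Take $U_2$ large enough that $\bar U\ge M$. Since $(\bar UU_2)^{-1/q}$ is a constant multiple of $U_2^{-2/(2q-1)}$, the claim holds in this range. For $U_1>\bar U$, the sweeping CBF designed for $\bar U$ gives the upper bound. The gaps are nonincreasing in $U_1$, so it remains to prove the lower bound for $U_1=\infty$.

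Put $a_*=a(\xi_*)$. Since $L_{g_1}\sigma(\xi_*)\ne0$, the field $g_1$ is transverse to the hypersurface $\{\sigma=0\}$. Choose flow-box coordinates $(\chi,z)$ centered at $\xi_*$, with $g_1=\partial/\partial\chi$ and $\{\sigma=0\}=\{\chi=0\}$. Let $H(\chi,z)=h_0(0,z)$. Then $L_{g_1}H=0$, and $dH=dh_0$ on $\{\chi=0\}$. On a small closed box $\mathcal B$ there are thus constants $\kappa_1,\kappa_2>0$ with
$$h_0\le H-\kappa_1\chi^2,\qquad L_{f_0}H\le-a_*/2,\qquad\|L_XH\|\le\kappa_2|\chi|.$$
On $\mathcal B\cap K$, whatever the thrust, it follows that
$$|\chi|\le\sqrt{H/\kappa_1},\qquad\dot H\le-a_*/2+\kappa_2\sqrt{H/\kappa_1}\,\|\omega_1\|.\tag{27}$$

For a constant $\mu>0$, set $\delta=(\mu/U_2)^{2/(2q-1)}$. Start with $\omega=0$ at a point with $\chi=0$, $H=\delta$ and $z=O(\delta)$. Such a point exists because $dH(\xi_*)\ne0$. Suppose an admissible input keeps the solution in $\mathcal C_y$.

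Rescale the rates using $\tau=\delta$ and $\eta=\mu\sqrt\delta$, so that $U_2=\eta/\tau^q$ again. The rate equations do not contain $u_1$, and their remainders (11) still tend to zero as $U_2\to\infty$. As in the proof of Theorem 2, for large $U_2$ we obtain
$$\|\omega_1\|\le\kappa_3\mu/\sqrt\delta\quad\text{for }t\le5\delta/a_*,\text{ while }\xi\in\mathcal B,$$
with $\kappa_3$ independent of $\mu$.

Fix $\mu$ with $\kappa_2\kappa_3\mu\sqrt{2/\kappa_1}\le a_*/4$. By (27), $\dot H\le-a_*/4$ as long as $H\le2\delta$, so $H$ never exceeds $\delta$. Then $\chi=O(\sqrt\delta)$. The equation for $z$ does not contain $u_1$, so also $z=O(\sqrt\delta)$.

The solution therefore stays in $\mathcal B$ until $t=5\delta/a_*$. At that time $h_0\le H\le-\delta/4$, a contradiction. Hence $\Delta_{\rm viab}\ge\delta$. ∎

**Remark 3.** For a fixed virtual controller $\hat k$, the least-squares thrust of [1] is bounded on $K$. When $\Lambda_*>0$, Theorem 2(a) and monotonicity in $U_1$ show that any controller using that thrust has a gap of order at least $U_2^{-1/q}$, whichever tracking CLF is chosen. With enough thrust, sweeping achieves $U_2^{-1/(q-1/2)}$.

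## IV. Case Study: Unicycle with Drift

Consider the model used in [1],
$$\dot y=D+u_1(\cos\theta,\sin\theta),\qquad\dot\theta=u_2,$$
with constant drift $D\ne0$. Here $(r,q)=(1,1)$, and the rank condition of Lemma 1 holds.

### A. Safety Specification

To confine the vehicle to a disc of radius $r_0$, take $h_0=(r_0^2-\|y\|^2)/(2r_0)$. To first order, this is the distance to the boundary. On $Z_0$ we have $|L_X\sigma|=1$ and $a=y^\top D/r_0$, so $\Lambda_*=\|D\|^2$. Also $L_{g_1}^2h_0=-1/r_0$.

### B. Safety-Critical Control

For the field of Lemma 1, $d>0$ on the support of $\ell$, and (14) reduces to $\Phi=d^{-1}\int_s^\infty\ell(\xi,z)\,dz$. As $U_1\to\infty$ and $U_2/U_1\to\infty$, Theorem 2 gives
$$\Delta_{\rm viab}\sim\frac{\|D\|^2}{2U_1U_2},\qquad\Delta_{\rm cbf}\sim\frac{\|D\|^2}{U_1U_2}.$$
The factor of two has a direct meaning. A discontinuous controller can always leave the layer by its nearer side. A continuous one must, from some initial heading, pay for a full crossing. By Theorem 3, both gaps have order $(U_1U_2)^{-1}+U_2^{-2}$ for all large bounds.

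## V. Case Study: Quadrotor

Let $R\in SO(3)$ be the attitude, $\omega$ the body angular momentum and $J=\operatorname{diag}(J_1,J_2,J_3)$ the inertia. With signed thrust per unit mass $u_1$ and moment $u_2$,
$$\ddot y=-g\,\mathbf e_z+u_1R\mathbf e_z,\qquad\dot R=R\,[J^{-1}\omega]_\times,\qquad\dot\omega=\omega\times J^{-1}\omega+u_2.$$
This has the form (3)–(4) with $\xi=(y,\dot y,R)$ and $(r,q)=(2,2)$. The vector $G=R\mathbf e_z$ and its derivatives along $X$ span $\mathbb R^3$, so Lemma 1 applies.

### A. Safety Specification

Let $h_0(y,\dot y)$ be any CBF for the double integrator with a nonempty compact safe set. Put $b=\nabla_{\dot y}h_0$. On $\{h_0=0\}$,
$$a=g\,b^\top\mathbf e_z-\nabla_yh_0^\top\dot y,\qquad\sigma=b^\top R\mathbf e_z,\qquad\|L_X\sigma\|=\|J^{-1}(\mathbf e_z\times R^\top b)\|.$$
As $R$ ranges over the attitudes with $\sigma=0$, the vector $\mathbf e_z\times R^\top b$ ranges over all vectors of length $\|b\|$ orthogonal to $\mathbf e_z$. Hence
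$$\Lambda_*=\max\{J_1,J_2\}\,\max_{h_0=0,\ a\ge0}\frac{a^3}{\|b\|}.$$
This number is positive. Otherwise Nagumo's theorem would make a nonempty compact set invariant under free fall.

### B. Safety-Critical Control

For large bounds, Theorem 1 gives one smooth CBF whose safe set contains every state with $\|\omega\|\le\Omega$ and $h_0$ above the gap, including inverted attitudes. As $U_1\to\infty$ and $U_2/U_1^3\to\infty$,
$$\Delta_{\rm viab}\sim\frac{2\sqrt2}{3}\sqrt{\frac{\Lambda_*}{U_1U_2}},\qquad\Delta_{\rm cbf}\sim\frac{4\sqrt6}{9}\sqrt{\frac{\Lambda_*}{U_1U_2}}.$$
The ratio tends to $2/\sqrt3$.

If $h_0=h_p(y)-\|\dot y-k(y)\|^2/(2\mu)$ is obtained by backstepping [3], then $L_{g_1}^2h_0=-1/\mu$. Theorem 3 then gives the optimal order $(U_1U_2)^{-1/2}+U_2^{-2/3}$. These conclusions use thrust of both signs, as the model in [1] permits. They do not apply to one-directional rotors.

## VI. Conclusion

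For cascade systems with dual relative degree, reversible thrust and a compact desired safe set, a sweeping field can replace the tracking CLF in CBF synthesis. The resulting CBF respects sufficiently large input bounds. With one thrust input and $\Lambda_*>0$, its conservatism is optimal among Lipschitz feedbacks in the limit (9), including the leading constant. One-directional thrust, noncompact safe sets and the exact constant for unlimited thrust are not settled here.

## Appendix

We use two classical facts about the Laguerre polynomials $\mathcal L_k$ [17, (5.1.5) and (7.21.3)]:
$$\exp(-t)\mathcal L_k(t)=\frac1{k!}\frac{d^k}{dt^k}\big(t^k\exp(-t)\big),\qquad|\mathcal L_k(t)|\le\exp(t/2)\quad(t\ge0).$$

*Proof of Lemma 2.* The first block of a solution of $\dot e=Fe$ is annihilated by $(d/dt+1)^{q-1}$. Checking this equation and the initial values gives
$$[\exp(Ft)e^n]_1=-n+n\int_0^t\frac{z^{q-2}\exp(-z)}{(q-2)!}\,dz.\tag{28}$$
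Differentiating $q-1$ times yields $\Gamma\exp(Ft)e^n=n\exp(-t)\mathcal L_{q-2}(t)$. For $\|n\|\le\rho$, the norm of this vector is at most $\rho\exp(-t/2)$.

For an integer $k\ge3$, define
$$Q(e)=\int_0^\infty\exp(t)\,\big\|\rho^{-1}\Gamma\exp(Ft)e\big\|^{2k}\,dt.$$
The integral converges because all eigenvalues of $F$ equal $-1$, and $Q$ is a homogeneous polynomial. If $\Gamma\exp(Ft)e$ vanishes identically, then the first block of $\exp(Ft)e$ is a polynomial in $t$ that tends to zero. This forces $e=0$, so $Q$ is positive definite.

Shifting the integration variable gives $Q(\exp(Ft)e)\le\exp(-t)Q(e)$ for $t\ge0$, which proves item 1. The Laguerre bound gives $Q(e^n)\le1/(k-1)\le1/2$, which proves item 2.

For item 3, note that $N(e)=\max_{t\ge0}\|\Gamma\exp(Ft)e\|$ is a norm. Hence $N(Fe)\le\kappa N(e)$ for some $\kappa>0$ independent of $k$. Suppose $\|\Gamma e\|>1$, so that $N(e)>1$. The function $t\mapsto\Gamma\exp(Ft)e$ has Lipschitz constant at most $\kappa N(e)$. Its norm therefore stays above $\sqrt\rho$ on an interval of length $(1-\sqrt\rho)/\kappa$ that starts at a maximizer. Thus
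$$Q(e)\ge\frac{1-\sqrt\rho}{\kappa}\,\rho^{-k},$$
which exceeds $2$ once $k$ is large enough. ∎
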